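# Byzantine Resilient Clustering with Redundant Feature Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Redundant data assignment protects distributed clustering by giving every point to several machines. We ask what redundancy achieves when the assignment matrix distributes *features* instead. Each machine then holds some coordinates of all $n$ points of an integer grid, up to $t$ machines are Byzantine, and the fusion center holds no data. We study interactive randomized schemes for $k$-medians and $k$-means with small failure probability, and do not restrict local computation. A $(1+\varepsilon)$-approximation can be found with communication polylogarithmic in $n$ if and only if every feature is on $2t+1$ machines and every $\lfloor\log_2k\rfloor$ features are together on $t+1$ machines. For every matrix that meets the first condition, whatever its overlaps, we determine the exact number of centers needed to compete with the best $k$ centers at this communication cost. With one center fewer, any fixed approximation factor requires $\Omega(\sqrt n)$ bits, for fixed $k$ and a sufficiently large grid. When there are many features, we also give assignments whose load is optimal up to a constant factor.**

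## I. Introduction

In distributed clustering, a fusion center (FC) computes cluster centers from the messages of $m$ machines, some of which may be adversarial. Bulusu et al. [1], building on work on stragglers [2], handle this by copying the data points according to a binary assignment matrix (see also [3]). Their resilience property constrains only the column sums of the matrix over the honest machines. The copies serve purely as protection, since short local summaries already suffice when no machine fails.

The situation changes when the data matrix is divided by features. For disjoint feature sets and honest machines, Ding et al. [4] approximate $k$-means within a constant factor, using communication linear in the number $n$ of points. Huang et al. [5] prove that a coreset needs $\Omega(n)$ communication once $k\ge3$. They obtain sublinear communication when the features of one party approximately determine all distances. Overlapping feature sets are allowed in [6], [7], but we know of no worst-case result that relates the overlap to the communication.

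Here copies can do a second job, because a machine that holds several features sees how they vary together. We therefore apply the assignment matrix of [1] to the features and ask: *which matrices permit Byzantine resilient clustering with little communication, and what is lost with the others?*

### A. Our Results

All results hold for both $k$-medians and $k$-means. The upper bounds make no assumption on the data beyond its lying in a grid. The lower bounds need a sufficiently large grid and, for exactness, a small failure probability.

- For every matrix $A$ with $2t+1$ copies of each feature, we define a combinatorial quantity $K_A\ge k$. Polylogarithmic communication yields $K_A$ centers of cost at most $(1+\varepsilon)\mathrm{OPT}$, where OPT is the optimal cost with $k$ centers (Theorem III.5). With $K_A-1$ centers, any fixed factor needs $\sqrt n/2^{O(k)}$ bits (Theorem III.6).
- Exactly $k$ centers are attainable in this way if and only if every feature is on $2t+1$ machines and every $\tau=\lfloor\log_2k\rfloor$ features are together on $t+1$ machines (Theorem III.7).
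- For large dimension, the least fraction of the features per machine that achieves this is $\Theta\big(((t+1)/m)^{1/\tau}\big)$ (Theorem IV.2). For smaller loads we bound the best $K_A$ from both sides. These bounds match up to a constant factor in the exponent when $t$ is constant (Theorem IV.3).

Several ingredients come from earlier work. Our closure is a variant of the finite-degree closure of Nie and Wang [8], and bounding closures by standard monomials and down-closed sets is the method of Golovnev et al. [9]. Here one bound has to cover all scales of a grid simultaneously. Summing terms that are each visible to some player is familiar from multiparty protocols [10]. We also use adaptive seeding [11], shifted grids [12], importance sampling [13], and the sum-check protocol [14] in the manner of [15]. Interaction was used to lower Byzantine replication in gradient coding in [16]. The converse is a reduction from Sherstov's lower bound [17].

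### B. Outline and Notation

Section II gives the model, Section III the algorithm and the converse, and Section IV the assignment matrices. Section V concludes. All proofs are in the Appendix.

*Notation:* Logarithms are binary, $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. We write $\mathbf e_j$ for a unit vector and $\operatorname{dist}(\mathbf x,Y)$ for the Euclidean distance from $\mathbf x$ to a set $Y$.

## II. System Model

The dataset $P$ is a list of $n$ points in $\{0,\dots,\Delta-1\}^d$, where $\Delta$ is a power of two. Let
$$\operatorname{cost}(P,Y)=\sum_{\mathbf p\in P}\operatorname{dist}(\mathbf p,Y)^z,$$
with $z=1$ for $k$-medians and $z=2$ for $k$-means. OPT is the minimum cost over sets of $k\ge2$ centers in $\mathbb R^d$.

Row $i$ of a matrix $A\in\{0,1\}^{m\times d}$ indicates a set $S_i\subseteq[d]$ of features. Machine $i$ stores these coordinates of every point, and all machines list the points in the same order. The *load* of $A$ is $\max_i|S_i|/d$.

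The FC stores no data. It interacts with the machines in synchronous rounds, using public coins. An unknown fixed set of at most $t$ machines is Byzantine. These machines know the data and everything that has happened so far, but not future coins. Local computation is unrestricted.

**Definition II.1.** A *$(K,\alpha,\eta)$-scheme* is a protocol that, for every dataset and every adversary, with probability at least $1-\eta$ outputs at most $K$ centers of cost at most $\alpha\cdot\mathrm{OPT}$. Its *communication* is the maximum number of bits that the FC reads from the machines.

**Problem Statement:** Given $A$, $t$ and $k$, find the least $K$ for which there are $(K,1+\varepsilon,\eta)$-schemes with communication
$$\operatorname{poly}\big(k,d,m,\log(n\Delta),1/\varepsilon,1/\eta\big).\tag{1}$$

## III. Byzantine-resilient Clustering

### A. Byzantine-resilient Feature Assignment

**Property III.1.** Every feature is held by at least $2t+1$ machines.

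Under this property, the FC can read any point by majority vote. The difficulty is to decide which points to read.

For $R\subseteq[m]$, call $\mathbf x\in\mathbb N^d$ *$R$-visible* if its support lies in $S_i$ for some $i\in R$, and *hidden* otherwise. Call a finite set $D\subset\mathbb N^d$ *hereditary* if it is closed under replacing coordinates by zero.

**Definition III.2.** Let $A$ have Property III.1, and let $|R|\ge m-t$. Let $\kappa_R(v)$ be the largest size of a hereditary set with at most $v$ $R$-visible elements. Put
$$K_A=1+\max_{|R|=m-t}\kappa_R(k-1).$$

Vectors with one nonzero entry are visible. So if coordinate $j$ takes $v_j$ nonzero values in such a set, then $\sum_jv_j\le v-1$, and the set has at most $\prod_j(1+v_j)\le2^{v-1}$ elements. Also $\kappa_R(v)\ge v$, as multiples of $\mathbf e_1$ show. Hence
$$k\le K_A\le2^{k-2}+1.$$

For example, suppose that no machine in $R$ holds both of two features. Then $\{0,1\}^2$ has three visible elements and one hidden element. When the visible points occur many times in the data, detecting the hidden one is a set disjointness problem. The FC must then place a center there as a precaution.

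### B. The Closure of a Set of Points

Fix $R$ and a prime field $\mathbb F$ of size $q$. Let $h=\log(2\Delta)$, and choose $\sigma\in\{0,\dots,\Delta-1\}^d$ uniformly. For $0\le\ell\le h$, the *level-$\ell$ cell* of $\mathbf p$ is
$$\pi_\ell(\mathbf p)=\lfloor(\mathbf p+\sigma)/2^\ell\rfloor\in\{0,\dots,2^{h-\ell}-1\}^d.$$
The cells form a tree whose root is at level $h$.

An $\mathbb F$-valued function on level-$\ell$ cells is *local* if it has the form $g(\mathbf y)=\sum_{i\in R}g_i(\mathbf y|_{S_i})$. For nonempty $X\subseteq P$, let $Z_\ell(X)$ be the set of common zeros of all local functions that vanish on $\pi_\ell(X)$.

A local function on level $\ell+1$ induces one on level $\ell$. Therefore the parent of a cell in $Z_\ell(X)$ lies in $Z_{\ell+1}(X)$, and these sets form a subtree. Choose one integer point in each leaf of this subtree, and call the resulting set $Y(X)$. It contains $X$, and it meets every cell of the subtree.

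**Lemma III.3.** $|Y(X)|\le\kappa_R(|X|)$.

### C. Byzantine-Resilient Distributed k-medians and k-means

Put $\omega_\ell=(\sqrt d\,(2^\ell-1))^z$. Let $u(\mathbf p,\mathbf p')=\omega_\ell$ for the least $\ell$ at which the two points share a cell. Then $u$ is an ultrametric, and $u(\mathbf p,\mathbf p')\ge\|\mathbf p-\mathbf p'\|^z$.

The algorithm draws points $\mathbf x_1,\dots,\mathbf x_k$. Write $X_r=\{\mathbf x_1,\dots,\mathbf x_r\}$. Let $\psi_0\equiv\omega_h$. For $r\ge1$, let $\psi_r(\mathbf p)=\omega_\ell$ for the least $\ell$ with $\pi_\ell(\mathbf p)\in Z_\ell(X_r)$. Define
$$\Phi_r=\sum_{\mathbf p\in P}\psi_r(\mathbf p),\qquad\mu_r=\frac{\psi_r}{\Phi_r},\qquad\mu=\frac1k\sum_{r=0}^{k-1}\mu_r,$$
$$\psi(\mathbf p)=\min\{\psi_{k-1}(\mathbf p),\,u(\mathbf p,\mathbf x_k)\}.$$

Let $\mathcal C$ be the set of $k$-tuples of points in $[0,\Delta-1]^d$ whose coordinates are multiples of $1/\lceil4nd\Delta/\varepsilon\rceil$. The sample sizes $M_0$ and $M$ below are of the order (1).

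**Algorithm 1** Clustering with a set $R$ of truthful machines

1. Choose $\sigma$.
2. For $r=0,\dots,k-1$: if $\Phi_r=0$, **return** $Y(X_r)$. Otherwise draw $\mathbf x_{r+1}$ from $\mu_r$.
3. Estimate each $\Phi_r$ within a factor $1+\varepsilon$. Let $\hat\mu$ be $\mu$ computed with these estimates.
4. Draw $M_0$ points from $\mu$, and let $T$ be the largest value of $\psi/\hat\mu$ among them. Define $U=\{\mathbf p\in P:\psi(\mathbf p)/\hat\mu(\mathbf p)>T\}$.
5. Draw $M$ new points from $\mu$, and discard those in $U$.
6. Let $F=Y(X_{k-1})\setminus X_{k-1}$. Find $\hat C\in\mathcal C$ minimizing the sum of $\operatorname{dist}(\mathbf p,F\cup\hat C)^z/\hat\mu(\mathbf p)$ over the retained points.
7. **Return** $F\cup\hat C$.

The set $F$ contains the precautionary centers. Step 4 removes points whose contribution cannot be estimated reliably, and we show that ignoring them is harmless.

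**Lemma III.4.** With truthful machines, and $q$ sufficiently large but of the order (1), Algorithm 1 can be carried out with communication (1) and error probability $O(\eta)$. It uses only two operations: reading a point, and asking each $i\in R$ for a sum $\sum_{\mathbf p}\lambda_{\mathbf p}\,g_i(\pi_\ell(\mathbf p)|_{S_i})$ with public $\lambda$ and $g_i$.

These sums can be verified even when all their holders lie. The FC expels any machine that fails verification and starts again.

**Theorem III.5.** *If $A$ has Property III.1, then for all $\varepsilon,\eta\in(0,1)$ there is a $(K_A,1+\varepsilon,\eta)$-scheme with communication (1).*

### D. The Converse and the Threshold

The next bound holds even if the Byzantines merely stay silent.

**Theorem III.6.** *Let $A$ have Property III.1, and let $\alpha\ge1$, $\Delta\ge3\alpha k$, $n\ge2^k$ and $\delta>0$. Every $(K,\alpha,\eta)$-scheme with $K<(1-\eta-\delta)K_A$ has communication at least $\delta^2\sqrt n/2^{O(k)}$. In particular, if $\eta\le1/(3K_A)$, then every scheme with fewer than $K_A$ centers has communication at least $\sqrt n/2^{O(k)}$.*

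**Theorem III.7.** *Let $\tau=\lfloor\log k\rfloor$, and let $A$ be any matrix. Consider the conditions*

*(i) every feature is held by at least $2t+1$ machines;*

*(ii) every set of at most $\tau$ features is contained in $S_i$ for at least $t+1$ machines $i$.*

*If both hold, there are $(k,1+\varepsilon,\eta)$-schemes with communication (1).*

*Conversely, let $\Delta\ge3\alpha k$ and $n\ge2k$. If (i) fails, there is no $(k,\alpha,\eta)$-scheme with $\eta<1/2$. If only (ii) fails, every $(k,\alpha,\eta)$-scheme with $\eta\le1/(3k+3)$ has communication $\Omega(\sqrt n/(k^3\log k))$.*

Thus an honest majority is needed for single features, while one honest holder suffices for their combinations.

## IV. Construction of Feature Assignment Matrix

Fractional repetition and Bernoulli matrices are both used in [1] to assign points. For features they behave very differently. A fractional repetition matrix with at least two groups violates (ii) for every $k\ge4$, however many copies it keeps.

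### A. Random Construction

**Theorem IV.1.** *Let $d\ge\max\{\tau,2\}$, and let the entries of $A$ be independent Bernoulli variables with mean $\beta$. If $m\beta^\tau\ge\max\{4t,\,8(\tau+1)\ln d\}$, then (i) and (ii) hold with probability at least $1-1/d$.*

For $\beta=1/2$, it follows that $O(k(t+\log k\log d))$ machines suffice.

### B. Explicit Construction

Given $\beta\in(0,1]$, put $w=\lceil2/\beta\rceil\le3/\beta$. For integers $1\le G\le w$ and $s\ge1$, define a matrix $A(G,s)$ as follows. Split the features into $G$ groups of $s\lceil w/G\rceil$ blocks each, with all blocks of nearly equal size. For every $s$ blocks of one group, assign their union to a separate *team* of $2t+1$ machines. Any remaining machines hold nothing.

When $d$ is at least the number of blocks, the load is at most $2/w\le\beta$.

**Theorem IV.2.** *Let $m\ge2t+1$ and $d\ge\tau$. Every matrix satisfying (ii) has load at least $((t+1)/m)^{1/\tau}$. For sufficiently large $d$, an explicit matrix satisfies (i) and (ii) with load at most $6e\,((t+1)/m)^{1/\tau}$.*

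### C. Tradeoff Between Load and Centers

Define
$$\varphi(x)=\min_{s\in\{1,2,\dots\}}\ s\cdot\max\big\{k^{1/s},\ \beta^{-1}(k/x)^{1/s}\big\}.$$

**Theorem IV.3.** *Let $\beta\in(0,1]$ satisfy $\beta m\ge6(t+1)$, and let $d$ be sufficiently large in terms of $k$, $m$ and $\beta$. Let $K^*$ be the minimum of $K_A$ over matrices with Property III.1 and load at most $\beta$. Then, with absolute constants,*
$$\Omega(\varphi(m))\le\log K^*\le O\big(\varphi(m/(t+1))\big).$$

For constant $t$, this gives $\log K^*=\Theta(\varphi(m))$. For example, take $m=\Theta(\beta^{-s})$ with an integer $1\le s\le\ln k$ and $k\le\beta^{-s}$. Then $K^*=2^{\Theta(sk^{1/s})}$. At a fixed small load, added machines thus reduce the number of centers from $2^{\Theta(k)}$ to $2^{\Theta(\sqrt k)}$, then to $2^{\Theta(k^{1/3})}$, and so on.

## V. Conclusion

When features are assigned, redundancy determines whether clustering with little communication is possible at all. The quantity $K_A$ gives the exact answer for every matrix with an honest majority on each feature.

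Our scheme is interactive, and we have not optimized the polynomial in (1) or the running time. Three questions remain open: the number of centers when some feature has between $t+1$ and $2t$ copies, the dependence on $t$ in Theorem IV.3, and the power of one-round schemes.

## VI. Appendix

### A. Proofs for Section III-B

*Proof of Lemma III.3.* Let the variable $\xi_{j,b}$ denote bit $b$ of coordinate $j$ of $\mathbf p+\sigma$, for $0\le b<h$. A level-$\ell$ cell is an assignment to the variables with $b\ge\ell$. Let $\mathcal M_\ell$ be the set of monomials in those variables. Order monomials lexicographically, taking variables with smaller $b$ to be larger. Each $\mathcal M_\ell$ is then an initial segment of the order.

For a set $Z$ of level-$\ell$ cells, a monomial in $\mathcal M_\ell$ is *standard* if it does not agree on $Z$ with a linear combination of smaller monomials. The standard monomials are multilinear, are closed under division, and form a basis of the functions on $Z$. A monomial that is standard for $Z$ is also standard for every superset of $Z$.

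Write $Z_\ell=Z_\ell(X)$. Let $D_\ell$ be its set of standard monomials, and let $D=\bigcup_\ell D_\ell$. For $\ell<h$, let $Z_\ell'\subseteq Z_{\ell+1}$ be the set of parents of cells in $Z_\ell$.

Because $\mathcal M_{\ell+1}$ is an initial segment, $D_\ell\cap\mathcal M_{\ell+1}$ is the set of standard monomials of $Z'_\ell$. It is therefore contained in $D_{\ell+1}$. Consequently, every element of $D\cap(\mathcal M_\ell\setminus\mathcal M_{\ell+1})$ lies in $D_\ell$, and
$$|D|=1+\sum_{\ell<h}\big(|Z_\ell|-|Z'_\ell|\big)=|Z_0|+\sum_{\ell<h}\big(|Z_{\ell+1}|-|Z'_\ell|\big).$$
The right side is the number of leaves, which is $|Y(X)|$.

Identify a multilinear monomial with the vector whose $j$th entry has the exponents of $\xi_{j,0},\xi_{j,1},\dots$ as its binary digits. Closure under division makes $D$ hereditary.

We claim that the visible monomials of $D$ are linearly independent as functions on $X$. Suppose that a nontrivial combination of them vanishes on $X$. Take its largest monomial, and the largest $\ell$ for which that monomial lies in $\mathcal M_\ell$. The combination is a local function on level $\ell$ that vanishes on $\pi_\ell(X)$, and hence on $Z_\ell$. Its largest monomial is therefore not in $D_\ell$, a contradiction.

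Thus $D$ has at most $|X|$ visible elements, and $|D|\le\kappa_R(|X|)$. ∎

### B. Proofs for Section III-C

*Proof of Lemma III.4.* The distribution $\mu_0$ is uniform and $\Phi_0$ is known, so let $r\ge1$. The FC broadcasts $X_r$.

We first test whether a public set $Q$ of data points contains a point whose cell is outside $Z_\ell(X_r)$. Publicly choose a uniform tuple $(g_i)_{i\in R}$ whose sum $g$ vanishes on $\pi_\ell(X_r)$. Choose independent uniform $\lambda_{\mathbf p}\in\mathbb F$ for $\mathbf p\in Q$, and set $\lambda_{\mathbf p}=0$ elsewhere. The machines' answers add up to $\sum_{\mathbf p}\lambda_{\mathbf p}g(\pi_\ell(\mathbf p))$. This is zero if $Q$ has no such point. Otherwise it is nonzero with probability at least $1-2/q$. Taking $\ell=0$ and $Q=P$ tests whether $\Phi_r=0$.

To sample, give the points independent public exponential variables $\chi_{\mathbf p}$ of mean one. The minimizer of $\chi_{\mathbf p}/\psi_r(\mathbf p)$ has distribution $\mu_r$, and the minimum is exponential with mean $1/\Phi_r$.

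For each $\ell<h$, use binary search in the order of the $\chi_{\mathbf p}$ to find the first point outside $Z_\ell(X_r)$, if there is one, and read it. If the minimizer has $\psi_r=\omega_{\ell+1}$, it is the point found for $\ell$. Indeed, every point outside $Z_\ell(X_r)$ has $\psi_r\ge\omega_{\ell+1}$.

One draw therefore takes $O(h\log n)$ tests and $h$ reads. By Chebyshev's inequality, averaging $O(k/(\varepsilon^2\eta))$ independent minima estimates $\Phi_r$ with failure probability at most $\eta/k$. The total number of tests is of the order (1) and does not depend on $q$. A union bound completes the proof. ∎

We next analyze Algorithm 1, assuming $\varepsilon\le1/4$. If it stops in Step 2, its output has cost zero and at most $\kappa_R(k-1)$ centers. Assume from now on that it does not. The points $\mathbf x_r$ are distinct, so Lemma III.3 gives
$$|F\cup\hat C|\le\kappa_R(k-1)-(k-1)+k=\kappa_R(k-1)+1.$$

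The definitions give $\psi_{r+1}\le\psi_r$, and $\psi_r(\mathbf p)\le u(\mathbf p,\mathbf x)$ for $\mathbf x\in X_r$. They also give
$$\psi_r(\mathbf p)\le\max\{\psi_r(\mathbf p'),\,u(\mathbf p,\mathbf p')\}.\tag{2}$$

*The reference solution.* Let $C^*=(\mathbf c_a)_a$ be a best element of $\mathcal C$, with cost $V^*$ and nonempty clusters $P_a$. If $\mathrm{OPT}=0$, then $V^*=0$. Otherwise two distinct integer points share a center, so $\mathrm{OPT}\ge1/2$. Rounding optimal centers to $\mathcal C$ adds at most $\varepsilon/2$ to the cost. In both cases $V^*\le(1+\varepsilon)\mathrm{OPT}$.

Let $\mathbf o_a$ be a point of $P_a$ nearest to $\mathbf c_a$. For $\mathbf p\in P_a$, put $\bar u(\mathbf p)=u(\mathbf p,\mathbf o_a)$, and let $E=\sum_{\mathbf p}\bar u(\mathbf p)$. Set
$$\theta=\frac{\eta}{2kdh},\quad\Gamma=\frac{16d}{\theta^2},\quad\Lambda=\frac{k(k+1)}\eta,\quad\Lambda'=\frac{8\Lambda^2}{\varepsilon^2},\quad\gamma=\frac{\varepsilon}{14k\Lambda'\Gamma}.$$

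For $\ell<h$, each coordinate of $\mathbf o_a+\sigma$ is uniform modulo $2^\ell$. Hence, with probability at least $1-2\theta kdh=1-\eta$, the following holds for all $a$ and all $\ell<h$: every integer point within distance $\theta2^\ell$ of $\mathbf o_a$ shares its level-$\ell$ cell.

On this event, $\bar u(\mathbf p)=\omega_\ell$ with $\ell\ge1$ implies $\theta2^{\ell-1}<\|\mathbf p-\mathbf o_a\|\le2\|\mathbf p-\mathbf c_a\|$. Therefore
$$E\le\Gamma V^*.\tag{3}$$

With probability at least $1-\eta$, every draw $\mathbf x=\mathbf x_{r+1}$ satisfies
$$\bar u(\mathbf x)\le\Lambda\mu_r(\mathbf x)E,\qquad1\le\Lambda\mu_r(\mathbf x)|P_a|,\tag{4}$$
where $P_a$ is its cluster. Indeed, summing $\mu_r$ over the violating points bounds the two failure probabilities by $1/\Lambda$ and $k/\Lambda$.

Assume (3) and (4). In the next two lemmas, $Y\supseteq F$ is any nonempty finite set, and $V=\operatorname{cost}(P,Y)$.

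**Lemma VI.1.** *Every $\mathbf p\in P$ satisfies*
$$\operatorname{dist}(\mathbf p,Y)^z\le2\psi(\mathbf p)+12k\Lambda\,\mu(\mathbf p)(E+V).$$

*Proof.* We use $(a+b)^z\le2a^z+2b^z$. Summing over $P_a$ gives $|P_a|\operatorname{dist}(\mathbf o_a,Y)^z\le2(E+V)$. For a draw $\mathbf x=\mathbf x_{r+1}\in P_a$, (4) then gives
$$\operatorname{dist}(\mathbf x,Y)^z\le2\bar u(\mathbf x)+\frac{4(E+V)}{|P_a|}\le6\Lambda\mu_r(\mathbf x)(E+V).$$

Some $\mathbf y\in F\cup X_k$ has $u(\mathbf p,\mathbf y)\le\psi(\mathbf p)$. If $\mathbf y\in F$, we are done. Otherwise $\mathbf y=\mathbf x_{r+1}$ for some $r$. Since $\psi\le\psi_r$, inequality (2) gives $\psi_r(\mathbf y)\le\psi_r(\mathbf p)$. Thus $\mu_r(\mathbf y)\le k\mu(\mathbf p)$, and the claim follows from the displayed bound. ∎

**Lemma VI.2.** *We have $\sum_{\mathbf p}\psi(\mathbf p)\le\Lambda'E$. Moreover, every $U\subseteq P$ with $\mu(U)\le\gamma$ satisfies*
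$$\operatorname{cost}(U,Y)\le(1+\varepsilon)\operatorname{cost}(U,C^*)+\varepsilon(V^*+V).$$

*Proof.* *Case 1: $\Phi_{k-1}\le\Lambda'E$.* The first claim is immediate. Also $\sum_{\mathbf p\in U}\psi(\mathbf p)\le k\gamma\Phi_{k-1}$. Lemma VI.1 and (3) give
$$\operatorname{cost}(U,Y)\le14k\gamma\Lambda'(E+V)\le\varepsilon(V^*+V).$$

*Case 2: $\Phi_{k-1}>\Lambda'E$.* Now $\Phi_r>\Lambda'E$ for all $r<k$. Consider a draw $\mathbf x=\mathbf x_{r+1}\in P_a$. By (4), $\bar u(\mathbf x)<\psi_r(\mathbf x)$, so (2) gives $\psi_r(\mathbf o_a)=\psi_r(\mathbf x)$.

Let $Q_a=\{\mathbf p\in P_a:\bar u(\mathbf p)<\psi_r(\mathbf x)\}$. By (2), $\mu_r$ equals $\mu_r(\mathbf x)$ throughout $Q_a$. By (4),
$$|P_a\setminus Q_a|\le\frac{E}{\mu_r(\mathbf x)\Phi_r}\le\frac{\Lambda}{\Lambda'}|P_a|\le\frac{|P_a|}2.\tag{5}$$
Hence $\mu_r(\mathbf x)\le2/|P_a|$, and (4) gives $\bar u(\mathbf x)\le2\Lambda E/|P_a|$.

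Suppose that a later draw $\mathbf x'=\mathbf x_{r'+1}$ also lies in $P_a$. Then
$$\psi_{r'}(\mathbf x')=\psi_{r'}(\mathbf o_a)\le\bar u(\mathbf x)\le2\Lambda E/|P_a|.$$
But (4) gives $\psi_{r'}(\mathbf x')>\Lambda'E/(\Lambda|P_a|)$, a contradiction.

The $k$ draws therefore lie in distinct clusters, so every cluster contains one. Bounding $\psi$ on each cluster by the $u$-distance to its draw gives $\sum\psi\le(1+2k\Lambda)E\le\Lambda'E$.

By (4), $|U\cap Q_a|\le k\gamma/\mu_r(\mathbf x)\le k\gamma\Lambda|P_a|$. Together with (5), this yields $|U\cap P_a|\le\varepsilon^2|P_a|/4$.

Finally, for $\mathbf p\in P_a$ we have
$$\operatorname{dist}(\mathbf p,Y)^z\le(1+\varepsilon)\|\mathbf p-\mathbf c_a\|^z+\tfrac2\varepsilon\operatorname{dist}(\mathbf c_a,Y)^z.$$
Sum this over $U$, and use $\sum_a|P_a|\operatorname{dist}(\mathbf c_a,Y)^z\le2(V^*+V)$. ∎

*Proof of Theorem III.5.* *Truthful machines.* Set
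$$M_0=\Big\lceil\frac1{\gamma\eta}\Big\rceil,\qquad B=\frac{20M_0\Lambda'\Gamma}\eta,\qquad M=\Big\lceil\frac{B^2}{\varepsilon^2}\ln\frac{2|\mathcal C|}\eta\Big\rceil.$$
These are of the order (1). Assume that Step 3 succeeds, so that $\hat\mu$ and $\mu$ agree within a factor $1+\varepsilon$.

In Step 4, exchangeability gives $\mathbb E\,\mu(U)\le1/(M_0+1)$. Bounding the maximum by the sum gives $\mathbb E\,T\le2M_0\sum\psi$. By Markov's inequality and Lemma VI.2, with probability at least $1-2\eta$,
$$\mu(U)\le\gamma\qquad\text{and}\qquad T\le2M_0\Lambda'E/\eta.$$

Write $V_C=\operatorname{cost}(P,F\cup C)$. For $\mathbf p\notin U$ we have $\psi(\mathbf p)\le2T\mu(\mathbf p)$. Lemma VI.1 and (3) therefore give
$$\operatorname{dist}(\mathbf p,F\cup C)^z/\mu(\mathbf p)\le B(V^*+V_C).$$

Apply Hoeffding's inequality and a union bound over $\mathcal C$. With probability at least $1-\eta$, for every $C$, the sum in Step 6 divided by $M$, with $\mu$ in place of $\hat\mu$, is within $\varepsilon(V^*+V_C)$ of $\operatorname{cost}(P\setminus U,F\cup C)$.

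Put $V=V_{\hat C}$. Since $\hat C$ is a minimizer and $V_{C^*}\le V^*$,
$$\operatorname{cost}(P\setminus U,F\cup\hat C)\le(1+\varepsilon)^2\big(\operatorname{cost}(P\setminus U,C^*)+2\varepsilon V^*\big)+\varepsilon(V^*+V).$$
Adding the bound of Lemma VI.2 gives
$$V\le(1+\varepsilon)^2(1+2\varepsilon)V^*+2\varepsilon(V^*+V).$$
Thus $V\le(1+O(\varepsilon))\mathrm{OPT}$ with probability $1-O(\eta)$.

*Verification.* By Property III.1, the FC can obtain any function of a single feature by majority vote among $2t+1$ holders. In particular, it can read points.

To verify a sum, we use the sum-check protocol [14]. Let $f$ be a polynomial over $\mathbb F$ in $\nu$ variables, of individual degree at most $\kappa<q$. The protocol verifies a claimed value of $\sum_{\mathbf v\in\{0,1\}^\nu}f(\mathbf v)$ using $O(\nu\kappa)$ field elements and one evaluation of $f$. An honest prover is always accepted. A false claim is accepted with probability at most $\nu\kappa/q$.

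Index the points by $\{0,1\}^\nu$ with $\nu=\lceil\log n\rceil$, padding with zeros. Let $\tilde\lambda$ and $\tilde\xi_{j,b}$ be the multilinear extensions of the coefficients and of the bit columns. The function $g_i\circ\pi_\ell$ is a public multilinear polynomial $\tilde g_i$ in at most $dh$ bits, all belonging to features in $S_i$. Machine $i$ thus claims the sum of
$$f=\tilde\lambda\cdot\tilde g_i\big((\tilde\xi_{j,b})_{j\in S_i,\,b}\big),$$
which has individual degree at most $dh+1$. Each $\tilde\xi_{j,b}$ depends on one feature, so the FC obtains the final evaluation by majority votes.

*Byzantine machines.* Start with $R=[m]$, and run Algorithm 1 while verifying every sum. If a machine in $R$ is silent or is rejected, remove it and restart with fresh coins. Honest machines are never removed. There are therefore at most $t+1$ runs, and always $|R|\ge m-t$. Enlarging $R$ cannot increase $\kappa_R$, so $\kappa_R(k-1)+1\le K_A$.

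Choose $q$ of the order (1), large enough that no false claim is accepted except with probability $\eta$. On that event, a completed run coincides with the truthful run on the same coins. Conditioned on the past, each truthful run fails with probability $O(\eta)$. A union bound over the runs, followed by rescaling $\varepsilon$ and $\eta$, proves the theorem. ∎

### C. Proofs for Section III-D

In $L$-party *unique disjointness*, the inputs are $\mathbf v_1,\dots,\mathbf v_L\in\{0,1\}^N$, and player $a$ sees all of them except $\mathbf v_a$. At most one position equals $1$ in all the inputs, and the players must decide whether there is such a position. For $L\ge2$, randomized protocols with error $1/3$ need $\Omega(\sqrt N/(L2^L))$ bits [17]; see also [18, Section 1.3].

**Lemma VI.3.** *There is an absolute $c_0>0$ such that the following holds whenever $c\le c_0\delta^2\sqrt N/(L2^L)$. There are distributions $\mathcal D_0$ on disjoint inputs and $\mathcal D_1$ on uniquely intersecting inputs such that every $c$-bit protocol accepts $\mathcal D_1$ with probability at most $\delta$ more than it accepts $\mathcal D_0$.*

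*Proof.* Otherwise, the minimax theorem gives a randomized $c$-bit protocol whose acceptance probability on every intersecting input exceeds that on every disjoint input by at least $\delta$. Repeating it $O(\delta^{-2})$ times contradicts [17]. ∎

*Proof of Theorem III.6.* Fix $R$ with $|R|=m-t$, and let the other machines stay silent. Let $D$ be a nonempty hereditary set with at most $k-1$ visible elements and $H$ hidden elements. After relabeling the nonzero values in each coordinate, all its entries are at most $k-2$. Put $w=\lfloor2\alpha\rfloor+1$, so that $wD$ lies in the data grid. We may assume that the scheme never outputs more than $K$ centers.

*The dataset.* It contains $\mathbf e_1$, one copy of $w\mathbf x$ for each visible $\mathbf x\in D$, and a block of $N=\lfloor(n-k)/H\rfloor$ points for each hidden $\mathbf x\in D$. Pad it with copies of the origin. If $H=0$, there are no blocks.

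For a hidden $\mathbf x$, let $T_1,\dots,T_L$ be the maximal sets among $S_i\cap\operatorname{supp}\mathbf x$, $i\in R$. Every feature has a holder in $R$, so $L\ge2$. The restrictions of $\mathbf x$ to these sets are distinct visible elements of $D$, so $L\le k-1$.

The block of $\mathbf x$ encodes an $L$-party instance. Its $b$th point has coordinates
$$w\,x_j\prod_{a:\,j\notin T_a}v_{a,b}\qquad(j\in[d]).$$
If position $b$ is an intersection, this point is $w\mathbf x$. If some $v_{a,b}=0$, the point is supported in $T_a$, and so it is $w$ times a visible element of $D$.

A machine with $S_i\cap\operatorname{supp}\mathbf x\subseteq T_a$ sees nothing that depends on $\mathbf v_a$, so player $a$ can simulate it. The players can therefore run the scheme when the other blocks are sampled publicly.

*Counting centers.* Define $|D|+1$ *targets*: the point $\mathbf e_1$, the points $w\mathbf x$ for visible $\mathbf x$, and the closed balls of radius $\alpha$ around $w\mathbf x$ for hidden $\mathbf x$. They are pairwise disjoint, since $w>2\alpha$ and $w-1>\alpha$.

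Suppose that the communication is small enough for Lemma VI.3 to apply to every block. Draw the blocks independently, each from its $\mathcal D_0$. The dataset has at most $k$ distinct points, so $\mathrm{OPT}=0$. Each one-point target therefore contains a center with probability at least $1-\eta$.

Now draw the block of one hidden $\mathbf x$ from $\mathcal D_1$ instead. Placing centers at $w\mathbf x$ and at the scaled visible points shows that $\mathrm{OPT}\le1$. The ball around $w\mathbf x$ therefore contains a center with probability at least $1-\eta$. By Lemma VI.3, it does so with probability at least $1-\eta-\delta$ under the original distribution.

Summing over the targets gives $K\ge(1-\eta-\delta)(|D|+1)$. Hence a scheme with fewer centers can exist only if $H\ge1$, and its communication is then
$$\Omega\Big(\delta^2\sqrt{\lfloor(n-k)/H\rfloor}\,\big/\,(L2^L)\Big),\tag{6}$$
where $L$ is the largest number of players in a block.

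Choose $R$ and $D$ with $|D|+1=K_A$, and use $H\le2^{k-2}$ and $L<k$. For the last assertion of the theorem, take $\delta=1/(3K_A)$. ∎

*Proof of Theorem III.7.* Suppose that (i) and (ii) hold, and let $|R|=m-t$. Every hidden vector has more than $\tau$ nonzero entries. If a hereditary set has a hidden element, take one with minimal support. Its proper restrictions are visible, and there are at least $2^{\tau+1}-1\ge k$ of them. Thus $\kappa_R(k-1)=k-1$ and $K_A=k$, so Theorem III.5 applies.

Suppose that feature $j$ has at most $2t$ holders. Divide them into two sets of size at most $t$. Take two datasets whose sets of distinct points are $\{0,\dots,k-1\}\mathbf e_j$ and $\{1,\dots,k\}\mathbf e_j$. Let the first set of holders behave as on the first dataset, and the second as on the second. The FC's view is consistent with either dataset, and no $k$ centers have cost zero on both. Hence $\eta\ge1/2$.

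Finally, suppose that only (ii) fails. Choose $R$ of size $m-t$ that omits all holders of a violating set. Take a minimal subset $J$ of that set which is held by no machine in $R$, and write $s=|J|\le\tau$. Fix $j\in J$.

Let $D$ consist of the binary vectors supported in $J$, together with $k-2^s$ further multiples of $\mathbf e_j$. This set is hereditary. It has $k-1$ visible elements and one hidden element, for which $L=s$. Apply (6) with $\delta=1/(3k+3)$. ∎

### D. Proofs for Section IV

*Proof of Theorem IV.1.* A fixed set of $\tau$ features has a binomial number of holders, with mean $m\beta^\tau$. By the Chernoff bound, this number is at most half its mean with probability at most $e^{-m\beta^\tau/8}\le d^{-\tau-1}$. By a union bound, with probability at least $1-1/d$, every such set has more than $2t$ holders. ∎

*Proof of Theorem IV.2.* At load $\beta$, a machine holds at most a fraction $\beta^\tau$ of all sets of $\tau$ features. Condition (ii) therefore forces $m\beta^\tau\ge t+1$.

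For the construction, put $\beta=6e((t+1)/m)^{1/\tau}$. If $\beta\ge1$, give every feature to every machine. Otherwise use $A(1,\tau)$. Its number of teams is
$$\binom{\tau w}{\tau}\le(3e/\beta)^\tau\le\frac m{2t+2},$$
and every $\tau$ features are held by some team. ∎

**Lemma VI.4.** *If a nonempty hereditary set $D$ has at most $v$ nonzero elements with at most $s$ nonzero entries, then $\log|D|\le3sv^{1/s}$.*

*Proof.* The case $v=0$ is trivial. Otherwise, identify $\mathbf x$ with the set $\{(j,x_j):x_j\ne0\}$, so that $D$ is closed under taking subsets. Let $y=\lfloor sv^{1/s}\rfloor+1$. Then $\binom ys\ge(y/s)^s>v$, so no member of $D$ has size $y$ or more.

For $s<b\le y$, the Kruskal–Katona theorem [19] says that $\binom yb$ sets of size $b$ contain at least $\binom ys$ sets of size $s$. Hence $D$ has fewer than $\binom yb$ members of size $b$. It follows that $|D|\le v+1+2^y\le2^{y+1}$. ∎

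*Proof of Theorem IV.3.* *Lower bound.* Fix any admissible matrix and any $R$ of size $m-t$. Put $y=\lfloor\varphi(m)/(4e)\rfloor$, and choose $y$ distinct features uniformly at random. Let $D$ be the set of binary vectors supported on them.

A random set of $s$ features is held by some machine with probability at most $\min\{1,m\beta^s\}$. By the definition of $\varphi$, the expected number of nonzero visible elements of $D$ is at most
$$\sum_{s\ge1}(ey/s)^s\min\{1,m\beta^s\}\le\sum_{s\ge1}k4^{-s}=k/3.$$
Some choice therefore has at most $1+\lfloor k/3\rfloor\le k-1$ visible elements. Thus $K_A\ge2^y+1$, and $\log K_A\ge\max\{1,y\}=\Omega(\varphi(m))$.

*Upper bound.* Let $s$ attain the minimum in $\varphi(m/(t+1))$, and put $\zeta=m\beta^s/(t+1)$. Use $A(G,s)$, with $G=w$ if $s=1$, and otherwise with
$$G=\min\big\{w,\ \lceil(24^s/\zeta)^{1/(s-1)}\rceil\big\}.$$

We first check that there are enough machines. If $G=w$, there are $w$ teams, and $w(2t+1)\le m$ by assumption. If $G<w$, then $s\ge2$, and the number of teams is at most
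$$G(2ew/G)^s\le G^{1-s}(6e/\beta)^s\le\frac m{t+1}\Big(\frac e4\Big)^s\le\frac m{2t+2}.$$

Every $R$ of size $m-t$ contains a member of each team. Let $D$ be hereditary with at most $k-1$ visible elements. Its restriction to group $a$ is a hereditary subset $D_a\subseteq D$. Let $v_a$ count the nonzero elements of $D_a$ with at most $s$ nonzero entries. All these elements are visible, so $\sum_av_a\le k$.

Since $|D|\le\prod_a|D_a|$, Lemma VI.4 and concavity give
$$\log|D|\le3s\sum_av_a^{1/s}\le3s\,G^{1-1/s}k^{1/s}\le3s\,k^{1/s}\big(1+24\zeta^{-1/s}\big).$$
The right side is $O(\varphi(m/(t+1)))$. ∎
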